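# Optimal Control of Nonconvex Neutral Functional-Differential Inclusions Nonlinear in Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Euler–Lagrange and Weierstrass conditions for local minimizers of endpoint-constrained problems governed by neutral inclusions that depend nonlinearly on finitely many delayed velocities. The delays may be incommensurate or vary in time, provided that they stay away from zero and the delayed arguments are increasing and bi-Lipschitz. The data are measurable in time and satisfy Lipschitz-type conditions, which are global in the velocities. The velocity sets may be nonconvex and unbounded, and relaxation stability is not assumed. The Euler–Lagrange inclusion is partially convexified along the orbits of the delayed arguments. For systems linear in velocities, with a running cost independent of velocities, it reduces to the usual pointwise inclusion. Two examples show that the pointwise inclusion is not a necessary condition in general.

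**Key words.** Optimal control, neutral functional-differential inclusions, incommensurate and variable delays, generalized differentiation, necessary optimality conditions.

**AMS subject classification.** 49K21, 49J52, 34K09, 34K40.

## 1. Introduction

Let $I=[a,b]$, let $\tau_0(t)=t$, and let $\tau_1,\dots,\tau_m\colon I\to[a-\Delta,b]$ be delayed arguments. An *arc* is a function $x\colon[a-\Delta,b]\to\mathbb R^n$ that equals a given function $c$ on $[a-\Delta,a)$ and is absolutely continuous on $I$. Put
$$X_x(t):=\big(x(\tau_i(t))\big)_{i=0}^m,\quad W_x(t):=\big(\dot x(\tau_i(t))\big)_{i=1}^m,\quad V_x(t):=(\dot x(t),W_x(t)),\quad e_x:=(x(a),x(b)).$$
Our subject is the following problem (P): minimize
$$J[x]:=\varphi(e_x)+\int_a^b f(t,X_x(t),V_x(t))\,dt \tag{1.1}$$
over the arcs that satisfy the neutral inclusion
$$\dot x(t)\in F(t,X_x(t),W_x(t))\quad\text{a.e. }t\in I \tag{1.2}$$
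and the endpoint constraint
$$e_x\in\Omega\subset\mathbb R^{2n}. \tag{1.3}$$

In the absence of delays, the partially convexified Euler–Lagrange inclusion was established for nonconvex problems by Mordukhovich [11]. Ioffe and Rockafellar [8], Ioffe [7], and Vinter and Zheng [19] obtained it together with the Weierstrass condition, and Clarke [4] weakened the Lipschitz assumptions further. Inclusions with delays in the state alone were studied by Clarke and Watkins [5] and Clarke and Wolenski [6].

For neutral inclusions, Mordukhovich and Wang treated the Hale form in [13]; see also [12]. In [14], which is our starting point, they considered
$$\dot x(t)-A\dot x(t-\Delta)\in G(t,x(t),x(t-\Delta)). \tag{1.4}$$
Their main result [14, Theorem 5.1] concerns one constant delay and a constant matrix $A$. It requires $G$ to be bounded, Lipschitzian in the states and a.e. continuous in time, and the problem to be *stable with respect to relaxation*. They point out that their technique depends on linearity in the velocities.

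Among related works, Ortiz and Wolenski [16] and Ortiz [15] derived necessary conditions for neutral problems of Bolza by decoupling, and Mahmudov and Mastaliyeva [10] gave sufficient conditions for neutral inclusions. Boccia and Vinter [1], building on Warga and Zhu [20], proved a nonsmooth maximum principle with an integral Weierstrass condition for control equations with incommensurate constant delays in states and controls. The recent conditions of Bouach, Haddad and Mordukhovich [2] for inclusions with Volterra memory concern relaxed local minimizers.

Commensurate constant delays can be eliminated by the method of steps; see [1]. For other delays, one instant is in general linked through the maps $\tau_i$ and their inverses to infinitely many others, which form its *orbit*. We know of no partially convexified Euler–Lagrange inclusion for (1.2) in this situation. Under hypotheses (H1)–(H4) of Section 2 we prove the following.

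- Every local minimizer of (P) satisfies a partially convexified Euler–Lagrange inclusion and a Weierstrass condition along almost every orbit, with the same multipliers. For constant delays the integral Weierstrass condition holds too (Theorem 5.1). Linearity, convexity, boundedness, continuity in time and relaxation stability are not needed.
- If the system is linear in velocities and $f$ does not depend on them, these conditions give the pointwise Euler–Lagrange inclusion and the maximum condition (Corollary 5.2). In particular, relaxation stability can be removed from [14, Theorem 5.1], once two details of that statement are corrected (Remark 5.3).
- With nonlinear dependence on delayed velocities, the pointwise inclusion can fail even for one constant delay. For two incommensurate delays, unconvexified velocity multipliers can exist on almost every orbit and yet admit no measurable choice (Theorem 6.1).

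Our hypotheses require delays bounded away from zero and global Lipschitz continuity in the velocity arguments. We treat neither state constraints nor the weaker pseudo-Lipschitz hypotheses available in [4] for problems without delays.

The proof combines Ekeland's principle with a version of Clarke's decoupling technique [3], in the spirit of [19]. The main difficulty is that the multipliers of the individual velocities converge only weakly, although a certain sum of their shifts converges uniformly. We therefore pass to the limit in the space of all functions on an orbit. Orbits also allow needle variations without any relaxation theorem.

Section 2 constructs the approximating problems, and Section 3 collects the tools. Optimality conditions are derived for the approximations in Section 4 and for (P) in Section 5. Section 6 contains the counterexamples.

We write $E:=(\mathbb R^n)^{m+1}$ and number the components of its elements from $0$ to $m$. An element $V\in E$ is also written as $(v,W)$ with $v\in\mathbb R^n$. Finite-dimensional norms are Euclidean, $\mathbb B$ is the closed unit ball, and $|D|$ is the Lebesgue measure of $D$. We set $\|y\|:=|y(a)|+\int_a^b|\dot y|\,dt$ and
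$$\operatorname{gph}F(t):=\{(X,(v,W))\in E\times E\mid v\in F(t,X,W)\}.$$
The letter $C$ denotes constants independent of the approximation parameters $N$ and $h$.

## 2. Convergence of Decoupled Approximations

Let $\bar x$ be a *local minimizer* of (P), that is, a feasible arc that minimizes $J$ among the feasible arcs in some ball $\mathcal U=\{x\mid\|x-\bar x\|\le\varepsilon_0\}$. Write $\bar X,\bar V,\bar W,\bar e$ for $X_{\bar x},V_{\bar x},W_{\bar x},e_{\bar x}$.

We assume that there are $\delta,\varepsilon>0$, $\beta\ge0$ and a nonnegative $k\in L^1(I)$ with the properties below. In (H2) and (H3), $t$ is almost any point of $I$, the points $X,X'$ lie in $\bar X(t)+\varepsilon\mathbb B$, and $V=(v,W)$, $V'=(v',W')$ are arbitrary.

**(H1)** For $i\ge1$, the function $\tau_i$ is strictly increasing and Lipschitz, its inverse $\gamma_i$ is Lipschitz, and $\tau_i(t)\le t-\delta$. The function $c$ is absolutely continuous on $[a-\Delta,a]$.

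**(H2)** The mapping $F$ has nonempty closed values and a Lebesgue $\times$ Borel measurable graph. If $v\in F(t,X,W)$, then
$$\operatorname{dist}(v;F(t,X',W'))\le(k(t)+\beta|V|)|X-X'|+\beta|W-W'|.$$

**(H3)** The function $f$ is Lebesgue $\times$ Borel measurable, $f(\cdot,\bar X,\bar V)$ is integrable, and
$$|f(t,X,V)-f(t,X',V')|\le(k(t)+\beta|V|)|X-X'|+\beta|V-V'|.$$

**(H4)** The set $\Omega$ is closed, and $\varphi$ is Lipschitz near $\bar e$.

The growth allowed in (H2) follows the sub-Lipschitz condition of Loewen and Rockafellar [9].

Replace $X$ in $F$ and $f$ by its projection onto $\bar X(t)+\varepsilon\mathbb B$, and replace $\varphi$ by a globally Lipschitz function that agrees with it near $\bar e$. After decreasing $\varepsilon_0$, this affects neither the minimality of $\bar x$ nor our conclusions. Thus we may assume that (H2) and (H3) hold for all $X,X'$.

Put $\rho(t,X,V):=\operatorname{dist}(v;F(t,X,W))$. This function is $(1+\beta)$-Lipschitz in $V$, and for all $X$
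$$\rho(t,X,V)\le\varepsilon(k(t)+\beta|\bar V(t)|)+(1+\beta)|V-\bar V(t)|.$$
Applying (H2) at a point of $F(t,X,W)$ nearest to $v$ gives
$$\rho(t,X',V)\le\rho(t,X,V)+\big(k(t)+\beta|V|+\beta\rho(t,X,V)\big)|X-X'|.$$
Let $L_1:=f$, $L_2:=\rho$, $\varphi_1:=\varphi$ and $\varphi_2:=\operatorname{dist}(\cdot;\Omega)$. By these estimates there are $K\ge1$ and a nonnegative $k_0\in L^1(I)$ such that, for $\nu=1,2$, the function $\varphi_\nu$ is $K$-Lipschitz and
$$|L_\nu(t,X,V)-L_\nu(t,X',V')|\le\kappa(t,V)|X-X'|+K|V-V'|, \tag{2.1}$$
where $\kappa(t,V):=k_0(t)+K\sqrt{1+|V|^2}$.

For $0<h\le1$ put $\psi(z):=\sqrt{h^2+|z|^2}$ and define
$$\begin{aligned}
L_\nu^h(t,X,V)&:=\inf_{Y,U\in E}\big\{L_\nu(t,Y,U)+2\kappa(t,V)\psi(X-Y)+2K\psi(V-U)\big\},\\
\varphi_\nu^h(e)&:=\inf_{e'\in\mathbb R^{2n}}\big\{\varphi_\nu(e')+2K\psi(e-e')\big\}.
\end{aligned} \tag{2.2}$$

**Lemma 2.1.** *The infima in (2.2) are attained. Writing $\kappa=\kappa(t,V)$, we have*
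$$L_\nu\le L_\nu^h\le L_\nu+4h\kappa,\qquad\varphi_\nu\le\varphi_\nu^h\le\varphi_\nu+2Kh, \tag{2.3}$$
*and all minimizers satisfy*
$$|X-Y|\le4h,\qquad|V-U|\le4h\kappa,\qquad|e-e'|\le2h, \tag{2.4}$$
$$L_\nu^h(t,X,V)\le L_\nu(t,Y,U)+12h\kappa,\qquad\varphi_\nu^h(e)\le\varphi_\nu(e')+6Kh. \tag{2.5}$$
*The function $L^h_\nu$ is measurable in $t$, $2\kappa$-Lipschitz in $X$, and $12K$-Lipschitz in $V$.*

*Proof.* By (2.1), the first expression in braces is at least
$$L_\nu(t,X,V)+\kappa|X-Y|+K|V-U|.$$
At $(Y,U)=(X,V)$ it is at most $L_\nu(t,X,V)+4h\kappa$. Hence the infimum is attained, the first part of (2.3) holds, and $\kappa|X-Y|+K|V-U|\le4h\kappa$ at every minimizer. Since $\psi(z)\le h+|z|$, the assertions on $L_\nu$ in (2.4) and (2.5) follow. The function $\varphi_\nu$ is treated in the same way.

Measurability follows by restricting $Y,U$ to a countable dense set. For the Lipschitz estimates, use a minimizer at one point as a competitor at another. Here $\psi$ is $1$-Lipschitz, $\kappa(t,\cdot)$ is $K$-Lipschitz, and $\psi(X-Y)\le5h$. ∎

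With the convention $L_\nu^0=L_\nu$ and $\varphi_\nu^0=\varphi_\nu$, define the continuous functionals
$$J_\nu^h[x]:=\varphi^h_\nu(e_x)+\int_a^bL_\nu^h(t,X_x,V_x)\,dt,\qquad
\Psi_{N,h}[x]:=\Theta\big(J_1^h[x]-J[\bar x]+N^{-2},\,J_2^h[x]\big),$$
where $\Theta(r_1,r_2):=|(r_1^+,r_2^+)|$. The function $\Theta$ is $1$-Lipschitz and nondecreasing in each variable. Wherever it is positive, it is continuously differentiable and its gradient is a nonnegative unit vector.

**Theorem 2.2.** *For all large $N$ there are $h_N\in(0,1/N]$ and an arc $x_N$ such that*
$$\|x_N-\bar x\|\le2/N,\qquad\Psi_{N,h_N}[x_N]\ge Nh_N, \tag{2.6}$$
*and $x_N$ is a local minimizer of the unconstrained problem*
$$\text{minimize}\quad\Psi_{N,h_N}[x]+\tfrac2N\|x-x_N\|. \tag{$P_N$}$$

*Proof.* An arc $x\in\mathcal U$ is feasible exactly when $J_2^0[x]=0$. Therefore $\Psi_{N,0}>0$ on $\mathcal U$, while $\Psi_{N,0}[\bar x]=N^{-2}$. Ekeland's principle gives an arc $y$ with $\|y-\bar x\|\le1/N$ that minimizes $\Psi_{N,0}+N^{-1}\|\cdot-y\|$ on $\mathcal U$.

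By (2.3), $\Psi_{N,0}\le\Psi_{N,h}\le\Psi_{N,0}+Ch$ on $\mathcal U$. A second application of Ekeland's principle gives $x^h$ with $\|x^h-y\|\le CNh$ that minimizes
$$\Psi_{N,h}+N^{-1}\|\cdot-y\|+N^{-1}\|\cdot-x^h\|$$
on $\mathcal U$. By the triangle inequality it also minimizes $\Psi_{N,h}+2N^{-1}\|\cdot-x^h\|$ there.

As $h\downarrow0$ we have $x^h\to y$ and $\Psi_{N,h}[x^h]\to\Psi_{N,0}[y]>0$. Thus (2.6) holds for $x_N:=x^{h_N}$ with $h_N$ small enough. For $N>2/\varepsilon_0$ this arc is interior to $\mathcal U$. ∎

## 3. Generalized Differentiation and Orbits

A vector $\zeta$ belongs to the *Fréchet subdifferential* $\hat\partial\phi(z)$ if
$$\phi(z')\ge\phi(z)+\langle\zeta,z'-z\rangle+o(|z'-z|).$$
For a locally Lipschitz $\phi$, the *basic subdifferential* $\partial\phi(z)$ consists of the limits of vectors $\zeta_j\in\hat\partial\phi(z_j)$ with $z_j\to z$.

The *Fréchet normal cone* $\hat N(z;S)$ to a closed set $S$ is the Fréchet subdifferential of its indicator function. The *basic normal cone* $N(z;S)$ consists of the limits of Fréchet normals at points $z_j\in S$ tending to $z$. For locally Lipschitz functions, $\partial(\phi_1+\phi_2)\subset\partial\phi_1+\partial\phi_2$; see [12, 18]. Subdifferentials of integrands are always taken with $t$ fixed.

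The next facts are standard for Lipschitzian mappings. We verify them under (H2).

**Proposition 3.1.** *For a.e. $t$ the following hold.*

(i) *If $(\xi,\eta)\in N((X,V);\operatorname{gph}F(t))$, then $|\xi|\le(k(t)+\beta|V|)|\eta_0|$ and $|\eta_i|\le\beta|\eta_0|$ for $i\ge1$.*

(ii) *Let $(\xi,\eta)\in\hat\partial\rho(t,X,(u,W))$, and let $v$ be a point of $F(t,X,W)$ nearest to $u$. Then $(\xi,\eta)\in\hat N((X,(v,W));\operatorname{gph}F(t))$. If $u\ne v$, then $|\eta_0|\ge1$.*

(iii) *At each point of $\operatorname{gph}F(t)$, the set $\partial\rho$ is contained in the basic normal cone.*

*Proof.* For (i) it suffices to consider Fréchet normals. Given $X',W'$ and $r>0$, choose $v_r\in F(t,X+rX',W+rW')$ with
$$|v_r-v|\le r\big((k(t)+\beta|V|)|X'|+\beta|W'|\big).$$
Insert this point into the definition of a Fréchet normal and let $r\downarrow0$. We obtain
$$\langle\xi,X'\rangle+\langle(\eta_1,\dots,\eta_m),W'\rangle\le|\eta_0|\big((k(t)+\beta|V|)|X'|+\beta|W'|\big),$$
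which proves (i).

If $v'\in F(t,X',W')$, then
$$\rho(t,X',(v'+u-v,W'))\le|u-v|=\rho(t,X,(u,W)).$$
The subgradient inequality now gives the first assertion of (ii). Moving $u$ towards $v$ decreases $\rho$ at unit rate, which gives the second. Assertion (iii) follows from (ii) by taking limits. ∎

The same argument for a constant mapping shows that $\partial\varphi_2(\bar e)\subset N(\bar e;\Omega)$, and that Fréchet subgradients of $\varphi_2$ outside $\Omega$ have norm at least one.

We turn to the delays. Put $I_i:=\tau_i(I)\cap I$ and $\gamma_0(t):=t$. For $u\colon I\to\mathbb R^n$ and $\eta\colon I\to E$ define
$$(Tu)_i(t):=\begin{cases}u(\tau_i(t)),&\tau_i(t)\ge a,\\0,&\tau_i(t)<a,\end{cases}\qquad
(T^*\eta)(t):=\sum_{i:\ t\in I_i}\dot\gamma_i(t)\,\eta_i(\gamma_i(t)). \tag{3.1}$$
Both operators are bounded in $L^1$ and in $L^\infty$, and they are adjoint by a change of variables. If an arc $x$ is perturbed on $I$ by an absolutely continuous $y$, then $X_{x+y}=X_x+Ty$ and $V_{x+y}=V_x+T\dot y$.

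A *chain* is a finite composition of the maps $\gamma_i\colon I_i\to I$ and their inverses. There are countably many chains. Each is an increasing bi-Lipschitz map on a compact subinterval of $I$, possibly degenerate or empty. The *orbit* of $t$ is the countable set
$$O(t):=\{g(t)\mid g\text{ is a chain defined at }t\}.$$
The orbits partition $I$.

**Proposition 3.2.** (i) *A property that holds for a.e. $s\in I$ holds, for a.e. $t$, at every $s\in O(t)$.*

(ii) *Almost every $t$ is regular in the following sense. For each $s\in O(t)$, all chains defined at $s$ are defined near $s$ and differentiable at $s$, and chains with equal values at $s$ have equal derivatives there.*

*Proof.* The union of the preimages of a null set under all chains is null, which proves (i). Lipschitz functions are differentiable a.e., and two of them have equal derivatives a.e. on the set where they coincide. Discard also the endpoints of the domains of all chains, and apply (i). ∎

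For regular $t$, the formulas (3.1) make sense for arbitrary functions on $O(t)$. Define positive *weights* by
$$w_t(s):=\dot g(t),\quad\text{where $g$ is any chain with }g(t)=s.$$
For constant delays all weights equal one. In general $w_t(t)=1$ and $w_t(\gamma_i(s))=\dot\gamma_i(s)w_t(s)$. Hence, for every finitely supported $u$,
$$\sum_{s\in O(t)}w_t(s)\langle\eta(s),Tu(s)\rangle=\sum_{s\in O(t)}w_t(s)\langle T^*\eta(s),u(s)\rangle. \tag{3.2}$$

**Proposition 3.3.** *There is a constant $C_0$ with the following property. If $t$ is regular and $\eta\colon O(t)\to E$ satisfies $|\eta_i|\le\beta|\eta_0|$ for $i\ge1$, then*
$$|\eta_0(s)|\le C_0\sup\{|T^*\eta(s')|\mid s'\in O(t),\ s'\ge s\},\qquad s\in O(t).$$

*Proof.* Let $\Gamma$ be a common Lipschitz constant of the $\gamma_i$. Then
$$|\eta_0(s)|\le|T^*\eta(s)|+\beta\Gamma\sum_{i\ge1:\ s\in I_i}|\eta_0(\gamma_i(s))|.$$
Since $\gamma_i(s)\ge s+\delta$, iteration of this inequality stops after at most $(b-a)/\delta$ steps. ∎

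## 4. Necessary Optimality Conditions for the Approximations

Fix a large $N$ and write $h=h_N$, $X=X_{x_N}$, $V=V_{x_N}$, $e=e_{x_N}$. Let $(\lambda_1,\lambda_2)$ be the gradient of $\Theta$ at the point that defines $\Psi_{N,h}[x_N]$. Thus
$$\lambda_\nu\ge0,\qquad\lambda_1^2+\lambda_2^2=1,\qquad\lambda_2=J_2^h[x_N]/\Psi_{N,h}[x_N].$$
Choose minimizers $e_\nu$ and $(Y_\nu(t),U_\nu(t))$ in (2.2) at $e$ and at $(t,X(t),V(t))$, respectively. The latter can be chosen measurably [18, Theorem 14.37]. Define
$$\xi^\nu:=2\kappa(\cdot,V)\nabla\psi(X-Y_\nu),\qquad\eta^\nu:=2K\nabla\psi(V-U_\nu),\qquad\zeta^\nu:=2K\nabla\psi(e-e_\nu).$$
Minimality in (2.2) gives
$$(\xi^\nu(t),\eta^\nu(t))\in\hat\partial L_\nu(t,Y_\nu(t),U_\nu(t))\ \text{ a.e.},\qquad\zeta^\nu\in\hat\partial\varphi_\nu(e_\nu). \tag{4.1}$$

Put $(\xi,\eta,\zeta):=\sum_\nu\lambda_\nu(\xi^\nu,\eta^\nu,\zeta^\nu)$, write $\zeta=(\zeta_a,\zeta_b)$, and let
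$$p(t):=-\zeta_b-\int_t^bT^*\xi\,ds.$$
Integration by parts shows that, for every absolutely continuous $y$,
$$\langle\zeta,e_y\rangle+\int_a^b\langle\xi,Ty\rangle\,dt=\langle\zeta_a-p(a),y(a)\rangle-\int_a^b\langle p,\dot y\rangle\,dt. \tag{4.2}$$
Finally, for $Z\in E$ define
$$\mathcal E_N(s,Z):=\sum_\nu\lambda_\nu\big[L_\nu^h(s,X(s),V(s)+Z)-L_\nu^h(s,X(s),V(s))\big]-\langle p(s),Z_0\rangle+\tfrac2N|Z_0|.$$

**Theorem 4.1.** *We have*
$$|p(a)-\zeta_a|\le2/N,\qquad\|p-T^*\eta\|_\infty\le C/N. \tag{4.3}$$
*Moreover, for a.e. $t$ and every finitely supported $u\colon O(t)\to\mathbb R^n$,*
$$\sum_{s\in O(t)}w_t(s)\,\mathcal E_N(s,Tu(s))\ge0. \tag{4.4}$$

*Proof.* **Step 1: small variations.** Keep $Y_\nu,U_\nu,e_\nu$ fixed in (2.2) while the arc varies. This gives a majorant of $J_\nu^h$ that agrees with it at $x_N$. By dominated convergence, the derivative of this majorant at $x_N$ in the direction $y$ is
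$$\langle\zeta^\nu,e_y\rangle+\int_a^b\big(\langle\xi^\nu,Ty\rangle+\langle\eta^\nu+\pi^\nu,T\dot y\rangle\big)dt,\qquad\pi^\nu:=2\psi(X-Y_\nu)\nabla_V\kappa(\cdot,V).$$
By (2.4), $|\pi^\nu|\le10K/N$. Put $\pi:=\sum_\nu\lambda_\nu\pi^\nu$. Minimality in $(P_N)$, monotonicity of $\Theta$ and (4.2) yield
$$\langle\zeta_a-p(a),y(a)\rangle+\int_a^b\langle T^*(\eta+\pi)-p,\dot y\rangle\,dt\ge-\tfrac2N\|y\|.$$
Since $y(a)$ and $\dot y\in L^1$ are arbitrary, (4.3) follows.

**Step 2: needle variations.** Let $u_j\colon I\to\mathbb R^n$ be measurable and uniformly bounded. Suppose that $Tu_j$ vanishes outside a measurable set $D_j$ with $0<|D_j|\to0$. We claim that
$$\int_{D_j}\mathcal E_N(s,Tu_j(s))\,ds\ge o(|D_j|). \tag{4.5}$$
Put $y_j(t):=\int_a^tu_j\,ds$, so that $\|y_j\|=O(|D_j|)$.

Outside $D_j$ we use the majorant from Step 1. The Hessian of $\psi$ has norm at most $1/h$, and so
$$L_\nu^h(t,X+Ty_j,V)\le L_\nu^h(t,X,V)+\langle\xi^\nu,Ty_j\rangle+h^{-1}\kappa(t,V)|Ty_j|^2.$$
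A similar inequality holds for $\varphi_\nu^h$. On $D_j$, Lemma 2.1 gives
$$L_\nu^h(t,X+Ty_j,V+Tu_j)\le L_\nu^h(t,X,V+Tu_j)+\langle\xi^\nu,Ty_j\rangle+2\big(\kappa(t,V+Tu_j)+\kappa(t,V)\big)|Ty_j|.$$
The integrals of the last terms of these inequalities, over their respective sets, are $o(|D_j|)$. Thus $J_\nu^h[x_N+y_j]-J_\nu^h[x_N]$ is at most
$$\langle\zeta^\nu,e_{y_j}\rangle+\int_a^b\langle\xi^\nu,Ty_j\rangle\,dt+\int_{D_j}\big[L_\nu^h(t,X,V+Tu_j)-L_\nu^h(t,X,V)\big]dt+o(|D_j|).$$
This expression is $O(|D_j|)$. Minimality in $(P_N)$, monotonicity and differentiability of $\Theta$, and (4.2) now give (4.5).

**Step 3: localization to orbits.** Suppose that (4.4) fails for every $t$ in a set that is not null. By continuity, the violating functions $u$ may be taken with rational values. For such $t$ and $u$, list the points at which $Tu\ne0$ as $g_1(t),\dots,g_q(t)$, where the $g_l$ are chains. Let $Z^1,\dots,Z^q$ be the values of $Tu$ at these points. The support of $u$ lies among them, because $(Tu)_0=u$.

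There are only countably many lists $(g_l,Z^l)_{l\le q}$. Hence for one list and some $\theta>0$, the set $B$ of regular $t$ with the following properties is not null:

- (a) the points $g_l(t)$ are defined and distinct;
- (b) the function $u^t:=\sum_lZ_0^l\mathbf 1_{\{g_l(t)\}}$ satisfies $Tu^t=\sum_lZ^l\mathbf 1_{\{g_l(t)\}}$ everywhere on $I$;
- (c) $\sum_l\dot g_l(t)\,\mathcal E_N(g_l(t),Z^l)\le-\theta$.

Given (a), property (b) depends only on which of the finitely many relations $\tau_i(g_l(t))=g_{l'}(t)$ and $g_l(t)\in I_i$ hold. Thus $B$ is measurable.

Choose $t_0\in B$ such that all the sets $B_j:=B\cap(t_0-1/j,t_0+1/j)$ have positive measure. For large $j$, the sets $g_1(B_j),\dots,g_q(B_j)$ are disjoint by (a). Since each $g_l$ is injective, the finite sets $\{g_1(t),\dots,g_q(t)\}$, $t\in B_j$, are pairwise disjoint as well. Put
$$u_j:=\sum_lZ_0^l\mathbf 1_{g_l(B_j)}=\sum_{t\in B_j}u^t,$$
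where at each point at most one term is nonzero. By (b),
$$Tu_j=\sum_lZ^l\mathbf 1_{g_l(B_j)}.$$
Let $D_j:=\bigcup_lg_l(B_j)$, so that $0<|D_j|=O(|B_j|)$. A change of variables and (c) give
$$\int_{D_j}\mathcal E_N(s,Tu_j(s))\,ds\le-\theta|B_j|.$$
This contradicts (4.5). ∎

**Corollary 4.2.** *There is $c_0>0$ such that $\lambda_1+\|p\|_\infty\ge c_0$ for all large $N$.*

*Proof.* Suppose first that $e_2\in\Omega$ and $\rho(t,Y_2(t),U_2(t))=0$ a.e. Then $J_2^h[x_N]\le Ch$ by (2.5), and so $\lambda_2\le C/N$ by (2.6).

Otherwise, (4.1) and Proposition 3.1 show that $|\zeta^2|\ge1$ or $\|\eta^2_0\|_\infty\ge1$. They also show that $|\eta_i^2|\le\beta|\eta_0^2|$ a.e. for $i\ge1$. By Propositions 3.2 and 3.3,
$$1\le|\zeta^2|+C_0\|T^*\eta^2\|_\infty.$$
Multiply by $\lambda_2$ and substitute $\lambda_2\zeta^2=\zeta-\lambda_1\zeta^1$ and $\lambda_2\eta^2=\eta-\lambda_1\eta^1$. Since $|\zeta^1|,|\eta^1|\le2K$, estimate (4.3) gives
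$$\lambda_2\le C(\lambda_1+\|p\|_\infty+1/N).$$
This inequality therefore holds in both cases. As $\lambda_1+\lambda_2\ge1$, the assertion follows. ∎

## 5. Necessary Optimality Conditions for Neutral Inclusions

Given $\lambda\ge0$ and a continuous $p\colon I\to\mathbb R^n$, put
$$S_\lambda(s):=\lambda\partial f(s,\bar X(s),\bar V(s))+N\big((\bar X(s),\bar V(s));\operatorname{gph}F(s)\big).$$
For regular $t$ define the set of *orbital multipliers*
$$M(t):=\big\{(\xi',\eta')\colon O(t)\to E\times E\ \big|\ (\xi'(s),\eta'(s))\in S_\lambda(s),\ \ T^*\eta'(s)=p(s)\ \text{ for all }s\in O(t)\big\}.$$
No convex hull enters this definition. The space of functions on $O(t)$ carries the topology of pointwise convergence.

A variation $u$ is *admissible at $s$* if $(\bar X(s),\bar V(s)+Tu(s))\in\operatorname{gph}F(s)$. The *excess function* is
$$\mathcal W(s,Z):=\lambda\big[f(s,\bar X(s),\bar V(s)+Z)-f(s,\bar X(s),\bar V(s))\big]-\langle p(s),Z_0\rangle.$$

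**Theorem 5.1.** *Let $\bar x$ be a local minimizer of (P), and assume (H1)–(H4). Then there are $\lambda\ge0$, an absolutely continuous $p\colon I\to\mathbb R^n$, and functions $\xi\in L^1(I;E)$, $\eta\in L^\infty(I;E)$ such that*
$$\lambda+|p(b)|=1, \tag{5.1}$$
$$(p(a),-p(b))\in\lambda\partial\varphi(\bar e)+N(\bar e;\Omega), \tag{5.2}$$
$$\dot p=T^*\xi,\qquad p=T^*\eta\qquad\text{a.e. on }I, \tag{5.3}$$
*and the following conditions hold.*

(i) **Euler–Lagrange inclusion.** *For a.e. $t$,*
$$(\xi,\eta)|_{O(t)}\in\operatorname{cl}\operatorname{co}M(t). \tag{5.4}$$

(ii) **Weierstrass condition.** *For a.e. $t$ and every finitely supported $u\colon O(t)\to\mathbb R^n$ admissible at all points of $O(t)$,*
$$\sum_{s\in O(t)}w_t(s)\,\mathcal W(s,Tu(s))\ge0. \tag{5.5}$$

(iii) **Integral Weierstrass condition.** *If the delays are constant, then for every $u\in L^1(I;\mathbb R^n)$ admissible a.e.,*
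$$\int_a^b\mathcal W(s,Tu(s))\,ds\ge0. \tag{5.6}$$

*Proof.* **Step 1: convergence.** Attach the index $N$ to the objects of Section 4, and pass to a subsequence with $\sum\|x_N-\bar x\|<\infty$. Then $X_N\to\bar X$ uniformly, $V_N\to\bar V$ a.e., and the functions $\kappa(\cdot,V_N)$ have a common integrable majorant $\bar\kappa$. By (2.4),
$$(Y_{\nu,N},U_{\nu,N})\to(\bar X,\bar V)\ \text{ a.e.},\qquad e_{\nu,N}\to\bar e. \tag{5.7}$$
Also $|\xi_N^\nu|\le2\bar\kappa$ and $|\eta_N^\nu|,|\zeta_N^\nu|\le2K$.

By the Dunford–Pettis and Arzelà–Ascoli theorems we may assume that $(\xi_N,\eta_N)\to(\xi,\eta)$ weakly in $L^1$ and $p_N\to p$ uniformly. The limit $\eta$ is essentially bounded. We may also assume that the vectors $\zeta_N^\nu$ converge and that $(\lambda_{1,N},\lambda_{2,N})\to(\lambda,\mu)$.

The definition of $p_N$ and (4.3) show that $p$ is absolutely continuous and that (5.3) holds. Relations (4.1), (4.3) and (5.7) give (5.2). By Corollary 4.2,
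$$\lambda+\|p\|_\infty>0. \tag{5.8}$$

**Step 2: the Euler–Lagrange inclusion.** By Mazur's theorem there are finite convex combinations of the tails $\{(\xi_N,\eta_N)\mid N\ge j\}$ that converge a.e. to $(\xi,\eta)$ as $j\to\infty$. Fix a regular $t$ such that this convergence and all the preceding a.e. relations, for every $N$, hold at every point of $O(t)$. Almost every $t$ qualifies, by Proposition 3.2.

The restrictions $z_N:=(\xi_N,\eta_N)|_{O(t)}$ lie in a countable product of closed balls, which is compact and metrizable. Let $(\xi',\eta')$ be a cluster point of this sequence. For each $s\in O(t)$, pass to a further subsequence along which both pairs $(\xi_N^\nu(s),\eta_N^\nu(s))$ converge. Then (4.1), (5.7) and Proposition 3.1(iii) give
$$(\xi'(s),\eta'(s))\in\lambda\partial f(s,\bar X(s),\bar V(s))+\mu\partial\rho(s,\bar X(s),\bar V(s))\subset S_\lambda(s).$$
The sum that defines $T^*\eta_N(s)$ is finite, so (4.3) gives $T^*\eta'(s)=p(s)$. Thus every cluster point belongs to $M(t)$, and in particular $M(t)\ne\emptyset$.

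For any continuous linear functional $\ell$ on $(E\times E)^{O(t)}$, the convergence of the convex combinations and compactness now imply
$$\ell\big((\xi,\eta)|_{O(t)}\big)\le\limsup_N\ell(z_N)\le\sup_{M(t)}\ell.$$
The separation theorem yields (5.4).

**Step 3: the Weierstrass condition.** Put
$$\mathcal E(s,Z):=\mathcal W(s,Z)+\mu\rho(s,\bar X(s),\bar V(s)+Z).$$
By (2.1) and (2.3), for a.e. $s$ we have $\mathcal E_N(s,Z)\to\mathcal E(s,Z)$ for all $Z$. Hence (4.4) implies that, for a.e. $t$ and every finitely supported $u$,
$$\sum_{s\in O(t)}w_t(s)\,\mathcal E(s,Tu(s))\ge0. \tag{5.9}$$
For admissible $u$ the terms containing $\rho$ vanish, and we obtain (5.5).

**Step 4: constant delays.** Let $\tau_i(t)=t-\Delta_i$, with $\Delta_0=0$. The case $m=0$ is immediate, so let $m\ge1$. We average (5.9) over Følner sets. The additive group $\mathbb G$ generated by the $\Delta_i$ is isomorphic to some $\mathbb Z^d$. Let $\Pi_j\subset\mathbb G$ correspond to $\{1,\dots,j\}^d$.

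Given $u\in L^1$ and $t\in\mathbb R$, let $u^{t,j}$ equal $u$ on $(t+\Pi_j)\cap I$ and zero elsewhere. The set $(t+\mathbb G)\cap I$ is a disjoint union of orbits. For a.e. $t\in\mathbb R$, (5.9) holds on all of them, and so
$$\sum_{\vartheta\in\mathbb G}\mathcal E\big(t+\vartheta,Tu^{t,j}(t+\vartheta)\big)\ge0.$$
Here terms with $t+\vartheta\notin I$ are understood to be zero.

Integrate over $t\in\mathbb R$. The term indexed by $\vartheta$ falls into one of three cases.

- If all of $\vartheta-\Delta_0,\dots,\vartheta-\Delta_m$ lie in $\Pi_j$, it contributes $\int_a^b\mathcal E(s,Tu(s))\,ds$. There are $j^d-O(j^{d-1})$ such indices.
- If none of them lies in $\Pi_j$, it contributes zero.
- Each of the remaining $O(j^{d-1})$ indices contributes at most $C\|Tu\|_{L^1}$, since $|\mathcal E(s,Z)|\le C|Z|$.

Dividing by $j^d$ and letting $j\to\infty$ gives $\int_a^b\mathcal E(s,Tu(s))\,ds\ge0$. For admissible $u$ this is (5.6).

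**Step 5: nontriviality.** Suppose that $\lambda=0$ and $p(b)=0$, and put $P(t):=\max_{[t,b]}|p|$. By Propositions 3.1(i) and 3.3, for a.e. $t$ every $(\xi',\eta')\in M(t)$ satisfies
$$|\xi'(t)|\le C_0(k(t)+\beta|\bar V(t)|)P(t).$$
By (5.4), $\xi(t)$ satisfies the same bound. Since $\gamma_i(t)\ge t$ and $P$ is nonincreasing, (5.3) gives $|\dot p|\le k_1P$ with some $k_1\in L^1$.

Hence $P(t)\le\int_t^bk_1P\,ds$, and $p=0$ by Gronwall's lemma. This contradicts (5.8). We may therefore divide $(\lambda,p,\xi,\eta)$ by $\lambda+|p(b)|$, which gives (5.1) and preserves the other conditions. ∎

For $m=0$ we have $O(t)=\{t\}$, and the theorem gives the extended Euler–Lagrange and Weierstrass conditions familiar from [7, 19]. The orbits also disappear from the statement when the delayed velocities enter through a smooth additive term.

**Corollary 5.2.** *In Theorem 5.1, let $f=f(t,X)$ and*
$$F(t,X,W)=\Phi(t,W)+G(t,X),$$
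*where $\Phi$ is measurable in $t$, and continuously differentiable and $\beta$-Lipschitz in $W$. Let $A_i(t)$ be the Jacobian of $\Phi$ at $(t,\bar W(t))$ with respect to the $i$th delayed velocity, and put $\bar z(t):=\dot{\bar x}(t)-\Phi(t,\bar W(t))$. Then $r:=\eta_0$ satisfies, for a.e. $t$,*
$$r(t)-\sum_{i\ge1:\ t\in I_i}\dot\gamma_i(t)A_i(\gamma_i(t))^*r(\gamma_i(t))=p(t), \tag{5.10}$$
$$\xi(t)\in\operatorname{co}\big\{\xi'\ \big|\ (\xi',r(t))\in\lambda\partial f(t,\bar X(t))\times\{0\}+N((\bar X(t),\bar z(t));\operatorname{gph}G(t,\cdot))\big\}. \tag{5.11}$$
*If $\Phi$ is linear in $W$, then also*
$$\langle r(t),\bar z(t)\rangle=\max\{\langle r(t),z\rangle\mid z\in G(t,\bar X(t))\}\quad\text{a.e.} \tag{5.12}$$

*Proof.* The diffeomorphism $(X,v,W)\mapsto(X,v-\Phi(s,W),W)$ maps $\operatorname{gph}F(s)$ onto $\operatorname{gph}G(s,\cdot)\times(\mathbb R^n)^m$. Thus $(\xi',\eta')\in S_\lambda(s)$ exactly when
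$$\eta_i'=-A_i(s)^*\eta_0'\quad(i\ge1)$$
and $(\xi',\eta_0')$ belongs to the sum of sets that appears in (5.11), taken at $s$.

Apply Proposition 3.3 to the difference of the second components of two elements of $M(t)$. It shows that all elements of $M(t)$ have the same second component. By (5.4), this component is $\eta|_{O(t)}$. Now (5.3) gives (5.10), and evaluating (5.4) at $t$ gives (5.11). No closure is needed, because the set in braces is compact by Proposition 3.1(i).

Let $\Phi$ be linear and $z\in G(t,\bar X(t))$. Define $u$ on $O(t)$ by the forward recursion
$$u(s)=\sum_{i\ge1}A_i(s)(Tu)_i(s)+(z-\bar z(t))\mathbf 1_{\{t\}}(s).$$
Its support lies in the finite set of points obtained from $t$ by repeatedly applying the maps $\gamma_i$. It is admissible on $O(t)$. By (5.5), (5.3) and (3.2),
$$0\ge\sum_sw_t(s)\langle p(s),u(s)\rangle=\sum_sw_t(s)\langle\eta(s),Tu(s)\rangle=\langle r(t),z-\bar z(t)\rangle.$$
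This proves (5.12). ∎

Suppose further that $f=0$ and that $G(t,\cdot)$ is locally Lipschitz with compact convex values. Put $H(t,X,r):=\max\{\langle r,z\rangle\mid z\in G(t,X)\}$. By Rockafellar's dualization theorem [17], the right-hand side of (5.11) then equals
$$\operatorname{co}\{\xi'\mid(-\xi',\bar z(t))\in\partial H(t,\bar X(t),r(t))\}.$$
In this case the Hamiltonian inclusion therefore holds as well.

**Remark 5.3 (comparison with [14]).** Consider (1.4) under the hypotheses of [14], including the Lipschitz continuity of $\varphi$ and $f$ used in the proof there, but without relaxation stability. Corollary 5.2 applies. Extend $r$ by zero beyond $b$, and define an absolutely continuous $q$ by
$$q(t)=0\quad(t\ge b-\Delta),\qquad\dot q(t-\Delta)-A^*\dot q(t)=\xi_1(t)\quad(t\in I).$$
For $\tilde p:=r-q$, relations (5.3) and (5.10) give
$$\big(\dot{\tilde p}(t)-A^*\dot{\tilde p}(t+\Delta),\ \dot q(t-\Delta)-A^*\dot q(t)\big)=\xi(t)\quad\text{a.e.}$$
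Thus (5.11) is the Euler–Lagrange inclusion of [14, Theorem 5.1], with the basic normal cone and subdifferential in place of the possibly larger extended ones.

Two details differ. First, the function $r(t)=\sum_{j\ge0:\ t+j\Delta\le b}(A^*)^jp(t+j\Delta)$, and hence $\tilde p$, may jump at the points $b-j\Delta$. Second, the left endpoint condition involves $p(a)=r(a)-A^*r(a+\Delta)$ instead of $r(a)$.

Both changes are necessary. Take
$$n=1,\quad I=[0,2],\quad\Delta=1,\quad A=-2,\quad c=0,\quad G=[-1,1],\quad\Omega=\mathbb R^2,\quad J[x]=x(2)-x(0).$$
With $z(t)=\dot x(t)+2\dot x(t-1)$ we have $J=\int_1^2z\,dt-\int_0^1z\,dt$. So $\bar z=1$ on $(0,1)$ and $\bar z=-1$ on $(1,2)$. The Euler–Lagrange inclusion makes $\tilde p+q$ constant on each of these intervals and nonnegative on the first. The right endpoint condition and the normalization make it equal to $-\lambda=-1/2$ on the second. It is therefore neither continuous at $1$ nor equal to $-\lambda$ at $0$.

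**Example 5.4.** Condition (5.4) implies the fully convexified inclusion $(\xi(t),\eta(t))\in\operatorname{cl}\operatorname{co}S_\lambda(t)$. It is strictly stronger, even in the presence of the Weierstrass conditions.

Let $n=1$, $I=[0,2]$, $\tau_1(t)=t-1$, $c=0$, $F=\mathbb R$, $\Omega=\mathbb R^2$ and $\varphi=0$. Writing $X=(x_0,x_1)$ and $V=(v_0,v_1)$, put
$$f=0\quad(t<1),\qquad f=\big||x_0|-|v_1|\big|+x_0\quad(t\ge1).$$
Along $\bar x=0$ we have $S_1(t)=\{0\}$ for $t<1$, and
$$S_1(t)=\{\xi_1=\eta_0=0,\ \ |\xi_0-1|=|\eta_1|\le1\}\quad\text{for }t\ge1.$$
The multipliers $\lambda=1$, $p=0$, $\xi=\eta=0$ satisfy (5.1)–(5.3), (5.5), (5.6) and the fully convexified inclusion.

On the other hand, (5.1)–(5.4) force $\lambda=1$, $p=0$ on $[1,2]$ and $\dot p=0$ on $[0,1]$. Hence $p=0$ on $I$. For $t\in(0,1)$, each element of $M(t)$ then has $\eta_1'(t+1)=0$, and so $\xi'_0(t+1)=1$. This gives $\dot p=1$ on $(1,2)$, a contradiction. Thus Theorem 5.1 shows that $\bar x$ is not a local minimizer.

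## 6. Failure of the Pointwise Euler–Lagrange Inclusion

The direct extension of (5.11) to problem (P) would be
$$\xi(t)\in\operatorname{co}\{\xi'\mid(\xi',\eta(t))\in S_\lambda(t)\}\quad\text{a.e. }t\in I. \tag{6.1}$$
We show that it cannot replace (5.4).

**Theorem 6.1.** *Let $n=2$, $F=\mathbb R^2$, $c=0$, $\varphi=0$ and $\Omega=\{0\}\times\mathbb R^2$. In each of the following cases there is an integrand $f$, measurable in $t$ and uniformly Lipschitz in $(X,V)$, for which $\bar x=0$ is a global minimizer of (P), but no multipliers satisfy (5.1)–(5.3) and (6.1):*

(a) *$I=[0,2]$, with the single delay $1$;*

(b) *$I=[0,1]$, with the delays $\alpha$ and $1-\alpha$, where $\alpha\in(0,1)$ is irrational.*

*In case (b), $f$ is independent of $X$, and the multipliers of Theorem 5.1 have $\lambda=1$ and $p=0$. Although $M(t)\ne\emptyset$ for a.e. $t$, no measurable pair $(\xi',\eta')$ on $I$ restricts to an element of $M(t)$ for a.e. $t$.*

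The integrands have gradients that rotate very slowly as the argument approaches the origin. Identify $\mathbb R^2$ with $\mathbb C$ and put
$$\sigma(r):=\log(1+\log^+(1/r)),\qquad r>0.$$
Then $\sigma$ is nonincreasing, $\sigma(0+)=\infty$, and $r|\sigma'(r)|\le e^{-\sigma(r)}$ for $r\ne1$.

Let $z(t,s)\in\mathbb C$ have modulus one, be measurable in $t$, and be $2$-Lipschitz in $s\ge0$. For $Z=(y,y')\in\mathbb C^2$ define
$$Q(t,y):=\langle z(t,\sigma(|y|)),y\rangle,\qquad R(t,Z):=\langle z(t,\sigma(|Z|)),y+y'\rangle,$$
both being zero at the origin.

A *modulus* is a bounded nondecreasing function $\epsilon\colon[0,\infty)\to[0,\infty)$ with $\epsilon(0+)=0$. For a modulus $\epsilon$ put
$$\omega(Z):=\int_0^{2|Z|}\epsilon(r)\,dr.$$
This function is convex and Lipschitz, and it satisfies $\omega(Z)\ge\epsilon(|Z|)|Z|$ and $\partial\omega(0)=\{0\}$.

**Lemma 6.2.** *The functions $Q(t,\cdot)$ and $R(t,\cdot)$ are Lipschitz uniformly in $t$, and*
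$$\partial(-Q)(t,0)\subset\{\chi\mid|\chi|=1\},\qquad\partial(R+\omega)(t,0)\subset\{(\chi,\chi)\mid|\chi|=1\}, \tag{6.2}$$
$$|R(t,Z)-Q(t,y)-Q(t,y')|\le4e^{-\sigma(|Z|)}|Z|. \tag{6.3}$$

*Proof.* Fix $\tilde Z\ne0$ and put $\chi:=z(t,\sigma(|\tilde Z|))$. The function $R(t,Z)-\langle(\chi,\chi),Z\rangle$ has local Lipschitz modulus at most $3e^{-\sigma(|\tilde Z|)}$ at $\tilde Z$. This proves the Lipschitz property. It also shows that Fréchet subgradients at $\tilde Z$ approach the set $\{(\chi,\chi)\mid|\chi|=1\}$ as $\tilde Z\to0$.

Let $\zeta$ be a Fréchet subgradient at the origin itself. Minimizing $R(t,Z)-\langle\zeta,Z\rangle$ over $|Z|=r$ shows that $(z(t,\sigma(r)),z(t,\sigma(r)))\to\zeta$ as $r\downarrow0$. So $\zeta$ lies in the same set. The sum rule now gives the second inclusion in (6.2), and $-Q$ is treated in the same way.

For $0<|y|\le|Z|$ we have
$$|y|\,|\sigma(|y|)-\sigma(|Z|)|\le\int_{|y|}^{|Z|}\frac{|y|}{r}e^{-\sigma(r)}\,dr\le e^{-\sigma(|Z|)}|Z|.$$
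Applying this to $y$ and $y'$ proves (6.3). ∎

*Proof of Theorem 6.1.* In both cases $S_\lambda=\lambda\partial f$, and (5.1)–(5.2) force $p(b)=0$ and $\lambda=1$. We write $x_i$ and $v_i$ for the components of $X$ and $V$.

**Case (a).** Take $z(t,s):=e^{\mathrm ist}$ for $t\in[0,1]$, and put
$$f(t,X,V):=\begin{cases}R(t,(x_0,v_0))+\omega(x_0,v_0),&t<1,\\-Q(t-1,v_1),&t\ge1.\end{cases}$$
To choose $\omega$, define
$$q(t,s):=-\int_t^1e^{\mathrm isu}\,du,\qquad P(t,y):=\langle q(t,\sigma(|y|)),y\rangle,\qquad P(t,0):=0.$$
Then $\partial P/\partial t=Q$. Since $|q|\le\min\{1,2/s\}$ and $|\partial q/\partial s|\le1$, the function $P(t,\cdot)$ is $\epsilon_1(r)$-Lipschitz on $r\mathbb B$, with the continuous modulus
$$\epsilon_1(r):=\min\{1,2/\sigma(r)\}+e^{-\sigma(r)}.$$
For a feasible $x$, the absolutely continuous function $P(t,x(t))$ vanishes at $t=0$ and $t=1$. Its derivative differs from $Q(t,x(t))$ by at most $\epsilon_1(|x(t)|)|\dot x(t)|$. Hence, with $Z=(x,\dot x)$,
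$$\int_0^1Q(t,x)\,dt\ge-\int_0^1\epsilon_1(|Z|)|Z|\,dt.$$
Define $\omega$ by the modulus $\epsilon_1+4e^{-\sigma}$. By (6.3),
$$J[x]=\int_0^1\big[R(t,Z)+\omega(Z)-Q(t,\dot x)\big]dt\ge\int_0^1\big[Q(t,x)+\epsilon_1(|Z|)|Z|\big]dt\ge0=J[0].$$

Suppose now that (5.3) and (6.1) hold. By (6.2),
$$\xi_0=\eta_0,\ \ |\eta_0|=1\ \text{ a.e. on }(0,1),\qquad\xi=0,\ \ \eta_0=0,\ \ |\eta_1|=1\ \text{ a.e. on }(1,2).$$
Thus $p=0$ on $[1,2]$. On $(0,1)$ we have $\dot p(t)=\eta_0(t)$ and $p(t)=\eta_0(t)+\eta_1(t+1)$, so that
$$|\dot p|=|p-\dot p|=1.$$
It follows that $\frac{d}{dt}|p|^2=|p|^2$. Since $p(1)=0$, we get $p=0$ on $[0,1]$, which contradicts $|\dot p|=1$.

**Case (b).** Let $d$ be the $1$-periodic function equal to $\pi$ on $[0,1/2)$ and to $-\pi$ on $[1/2,1)$. For $l\ge1$ put
$$a_l(t):=\frac1l\sum_{j=0}^{l-1}d(t+j\alpha),\qquad\theta_l(t):=-\sum_{j=0}^{l-1}\Big(1-\frac{j+1}l\Big)d(t+j\alpha).$$
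Direct calculation gives
$$\theta_l(t+\alpha)-\theta_l(t)=d(t)-a_l(t),\qquad|\theta_{l+1}-\theta_l|\le\pi/2.$$
Moreover, $a_l\to0$ uniformly, because the sequence $(j\alpha)$ is equidistributed modulo one, uniformly over intervals.

Let $a(t,s)$ and $\theta(t,s)$ be the piecewise linear interpolations in $s$ that equal $a_l(t)$ and $\theta_l(t)$ at $s=l-1$. Take $z:=e^{\mathrm i\theta}$, which is $2$-Lipschitz in $s$ and $1$-periodic in $t$. Since $e^{\mathrm id}=-1$,
$$|z(t+\alpha,s)+z(t,s)|\le|a(t,s)|.$$
Consequently $|Q(t,y')+Q(t+\alpha,y')|\le\epsilon_2(|y'|)|y'|$ with the modulus
$$\epsilon_2(r):=\sup\{|a(t,s)|\mid t\in\mathbb R,\ s\ge\sigma(r)\}.$$
Define $\omega$ by the modulus $\epsilon_2+4e^{-\sigma}$, and put $\ell:=R+\omega$. By (6.3),
$$\ell(t,y,y')\ge Q(t,y)-Q(t+\alpha,y'). \tag{6.4}$$

With $\tau_1(t)=t-\alpha$ and $\tau_2(t)=t-1+\alpha$, let
$$f(t,V):=\mathbf 1_{\{t\ge\alpha\}}\,\ell(t-\alpha,v_1,v_0)+\mathbf 1_{\{t\ge1-\alpha\}}\,\ell(t,v_0,v_2).$$
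If $v$ is the $1$-periodic extension of $\dot x|_{[0,1)}$, then (6.4) gives
$$J[x]=\int_0^1\ell(t,v(t),v(t+\alpha))\,dt\ge0=J[0].$$

By (6.2) and the sum rule, every $(\xi,\eta)\in S_1(t)$ satisfies
$$\xi=0,\qquad\eta_0=\eta_1+\eta_2,\qquad|\eta_1|=\mathbf 1_{\{t\ge\alpha\}},\qquad|\eta_2|=\mathbf 1_{\{t\ge1-\alpha\}}. \tag{6.5}$$
Hence (5.3), combined with either (5.4) or (6.1), forces $p=0$. It remains to show that no measurable $\eta$ satisfies (6.5) and $T^*\eta=0$ a.e.

Given such an $\eta$, define a $1$-periodic function $\chi$ by
$$\chi(t):=\eta_1(t+\alpha)\ \text{ on }[0,1-\alpha),\qquad\chi(t):=\eta_2(t)\ \text{ on }[1-\alpha,1).$$
Then $|\chi|=1$ a.e., and
$$0=T^*\eta(t)=\eta_0(t)+\mathbf 1_{\{t<1-\alpha\}}\eta_1(t+\alpha)+\mathbf 1_{\{t<\alpha\}}\eta_2(t+1-\alpha)=\chi(t)+\chi(t-\alpha)\quad\text{a.e.}$$
The Fourier coefficients of $\chi$ therefore satisfy $(1+e^{-2\pi\mathrm ij\alpha})\hat\chi_j=0$ for all $j\in\mathbb Z$. Since $\alpha$ is irrational, they all vanish, which contradicts $|\chi|=1$. ∎

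The last step is the classical fact that $-1$ is not an eigenvalue of an irrational rotation. The same fact underlies the standard example of a graph that has a two-coloring but no measurable one.
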